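\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\WT}{\mathrm{WT}}

\title{\bf Revenue-Optimal Efficient Mechanisms\\ without a Fixed Tie-Breaking Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prasad, Balcan, and Sandholm found the revenue-optimal efficient mechanism for general type spaces, given finitely many outcomes and a fixed rule for breaking ties. We optimize over all efficient mechanisms, including those that break ties at random and are truthful in expectation over that lottery. This can multiply revenue by $m/2$ in an $m$-item auction, compared with every deterministic rule. For compact metric outcome spaces and continuous valuations with welfare bounded below, we show that a shortest-path game gives the largest revenue attainable at each type profile. These maxima need not be attainable together. However, one prior-free mechanism collects a $1/\kappa$ share of the largest possible gain over the weakest-type mechanism at every profile, where $\kappa$ bounds the dimension of the ties, and this share is tight. For every Borel prior on a Borel type space with bounded nonnegative valuations, we prove that an optimal mechanism exists and give a min-max flow formula for its revenue. Finally, for unions of polyhedra over listed bundles, we compute the pointwise optimum in polynomial time with a winner determination oracle.
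\end{abstract}

\section{Introduction}

A designer who has promised to maximize welfare, such as a regulator allocating spectrum, must still decide what to charge. How much she can charge depends on what she knows about the agents. This knowledge is recorded in a \emph{type space}, the set of valuation profiles she considers possible.

With finitely many outcomes and connected type spaces, the \emph{weakest-type (WT)} mechanism earns the most among efficient, incentive compatible (IC), and individually rational (IR) mechanisms \cite{KP,BPS}. Prasad, Balcan, and Sandholm \cite{PBS} removed the connectedness assumption. Having fixed a rule for choosing among welfare-maximizing outcomes, they showed that one pricing rule is best at every profile and that its prices come from shortest paths.

On connected type spaces, fixing the rule costs nothing. On disconnected ones it is a real restriction. The outcome assigned to a tied type is available to every other type through misreporting, so it limits the prices of types that are far from any tie. Ties are also routine when bids come in fixed increments, which is one of the motivating examples of \cite{PBS}.

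This paper determines the optimal revenue when the designer chooses the tie-breaking rule along with the prices.

\subsection{Our Contributions}

Section~\ref{sec:model} sets out the model. Agents are quasi-linear and risk neutral, outcomes form a compact metric space, and valuations are continuous. Welfare is bounded below as any one agent's type varies. Our mechanisms are efficient and IR for every draw of the tie-breaking lottery, and IC in expectation over it.

Section~\ref{sec:gap} gives an $m$-item auction in which a randomized efficient mechanism extracts the full surplus at every profile. Under every deterministic rule, the mechanism of \cite{PBS} collects at most a $2/m$ fraction of the surplus from all types but one.

Section~\ref{sec:char} characterizes the optimum over all efficient mechanisms in three senses.
\begin{itemize}
\item \emph{At a given profile} (Theorem~\ref{thm:game}). On any type space, the largest revenue is attained and is given by a shortest-path game. Restricting the designer to one move at each type recovers the main theorem of \cite{PBS}.
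\item \emph{At all profiles together} (Theorem~\ref{thm:free}). One mechanism obtains a $1/\kappa$ share of the largest possible gain over WT everywhere, and no larger share can be guaranteed. Here $\kappa\ge1$ bounds the dimension of the ties or, with finitely many outcomes, the number of connected components beyond one per agent.
\item \emph{In expectation} (Theorem~\ref{thm:prior}). If the type space is Borel and valuations are bounded and nonnegative, every Borel prior admits an optimal mechanism. Its revenue is given by a minimum-cost flow problem. The prior may be correlated and need not have a density.
\end{itemize}

Section~\ref{sec:comp} addresses computation, which was left open in \cite{PBS}. When type spaces are unions of $K$ polyhedra over explicitly listed bundles, we compute the pointwise optimum in polynomial time, given a winner determination oracle. We do the same for the prior-free mechanism with $\kappa=\max\{1,n(K-1)\}$, where $n$ is the number of agents.

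\subsection{Related Work}

\paragraph{Optimal Prices for a Fixed Allocation Rule}
Kos and Messner \cite{KM} describe the extremal transfers that implement a given rule on an arbitrary type space; see also Vohra \cite{Vohra}. Allowing infinitely many outcomes is therefore not new when the rule is fixed. Besides \cite{PBS}, the closest work is by Kinoshita, Osogami, and Miyaguchi \cite{KOM}, who obtain shortest-path prices for finite type spaces. They observe that the result depends on tie-breaking and reduce the problem to a search over deterministic rules. Linear programs for WT prices appear in \cite{BPS,Core}.

\paragraph{Lotteries and Tie-Breaking}
Lotteries are known to raise revenue when efficiency is not required \cite{Than,BCKW}. Our example in Section~\ref{sec:gap} uses that idea within the set of efficient outcomes. For a single item, Diakonikolas et al.\ \cite{DPPS} study the trade-off between welfare and revenue, and Kambhampati \cite{Kam} derives uniform tie-breaking from a robustness criterion. Our game is a relative of node-wise shortest-path interdiction on finite graphs \cite{Kha}.

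\paragraph{Duality}
With finitely many types and outcomes, randomized mechanism design is a linear program \cite{CS}, and Theorem~\ref{thm:prior} reduces to linear programming duality. Reading dual variables as flows that induce virtual values is the approach of Cai, Devanur, and Weinberg \cite{CDW}. Daskalakis, Deckelbaum, and Tzamos \cite{DDT} prove strong duality for one additive buyer with a smooth density. Our setting has several agents and constraints at profiles of probability zero. We handle those constraints with a theorem of Kellerer \cite{Kel} from optimal transport.

\section{Problem Formulation and Mechanism Design Background}\label{sec:model}

The outcome set $\Gamma$ is a compact metric space, for instance a finite set. Each of $n$ agents has a type $v_i\in C(\Gamma)$, a continuous real function on $\Gamma$. Lotteries $\sigma\in\Delta(\Gamma)$ carry the weak topology, and $v_i(\sigma)$ denotes expected value. The norm of a profile is the supremum norm over agents and outcomes. Put
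\[
w(v)=\max_{\alpha\in\Gamma}\sum_j v_j(\alpha),\qquad
r(v,\sigma)=w(v)-\sum_j v_j(\sigma)\ge0 .
\]
We call $r$ the \emph{regret}; it is jointly continuous. Let $E(v)$ be the set of efficient (welfare-maximizing) outcomes. The set $\Delta_v=\{\sigma:r(v,\sigma)=0\}$ of lotteries over $E(v)$ is nonempty, compact, and convex.

\paragraph{Type Spaces}
The joint type space is any nonempty $\Theta\subseteq C(\Gamma)^n$. The letters $v,x,y,t$ denote full profiles. Agent $i$'s \emph{line} through $v$ is
\[
L_i(v)=\{x\in\Theta:x_{-i}=v_{-i}\},
\]
the set of profiles she can reach by changing her report. We assume throughout that $m_i(v)=\inf_{x\in L_i(v)}w(x)$ is finite. For $x\in L_i(y)$ and $\sigma\in\Delta_y$,
\begin{equation}\label{eq:regret}
r(x,\sigma)=w(x)-w(y)-(x_i-y_i)(\sigma)\le2\|x-y\| .
\end{equation}

\paragraph{Efficiency, Incentive Compatibility, and Individual Rationality}
An efficient mechanism consists of a \emph{tie-breaking rule} $\pi$, with $\pi(v)\in\Delta_v$, and expected payments $p_i(v)$. Define its \emph{pivots} by $h_i(v)=p_i(v)+\sum_{j\ne i}v_j(\pi(v))$. If the true profile is $x$ and Agent $i$ moves it to $y\in L_i(x)$, her expected utility is $w(x)-r(x,\pi(y))-h_i(y)$. So the mechanism is IC and IR exactly when, for all $i$, $y\in\Theta$, and $x\in L_i(y)$,
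\begin{align}
h_i(x)-h_i(y)&\le r(x,\pi(y)),\tag{IC}\label{IC}\\
h_i(y)&\le w(y).\tag{IR}\label{IR}
\end{align}
We then call $(\pi,h)$ \emph{feasible}. Its revenue is
\[
R(v)=\sum_i h_i(v)-(n-1)w(v).
\]
Charging $h_i(v)-\sum_{j\ne i}v_j(\alpha)$ when $\alpha$ is drawn gives a truthful agent utility $w(v)-h_i(v)\ge0$ on every draw.

\paragraph{Weakest Types and the Pointwise Optimum}
WT uses the pivots $h_i=m_i$, and we write $R^{\WT}$ for its revenue. These pivots satisfy \eqref{IC} and \eqref{IR} on any line under any rule. Let $H_i(v)$ and $R^*(v)$ be the suprema of $h_i(v)$ and $R(v)$ over all feasible mechanisms. Then $m_i\le H_i\le w$.

\subsection{Optimal Efficient Mechanism Design with a Fixed Rule}

In our notation, the result we improve reads as follows.

\begin{theorem}[\cite{PBS}; see also \cite{KM,KOM}]\label{thm:old}
Let $\Gamma$ be finite and fix a deterministic rule $\pi$. Among feasible mechanisms with this rule, the pointwise largest pivots are
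\[
h_i(t)=\inf\Big\{w(x^0)+\sum_{l=1}^k r\big(x^l,\pi(x^{l-1})\big):\ k\ge0,\ x^0,\dots,x^k\in L_i(t),\ x^k=t\Big\}.
\]
\end{theorem}

The graphs of \cite{PBS} arise by merging profiles that share an outcome or a connected component. The fact behind the second merger \cite{Hol,CO} also holds for random rules.

\begin{lemma}\label{lem:const}
If $\Gamma$ is finite and $(\pi,h)$ is feasible, then $h_i$ is constant on every connected subset of a line of Agent $i$.
\end{lemma}

\begin{proof}
By \eqref{IC} and \eqref{eq:regret}, $h_i$ is continuous on the line. If $E(x)=E(y)$, then $r(x,\pi(y))=r(y,\pi(x))=0$, so $h_i(x)=h_i(y)$. Hence $h_i$ takes finitely many values on the line, and continuity makes it constant on connected sets.
\end{proof}

\section{Example Illustrating Sub-optimality of Every Deterministic Rule}\label{sec:gap}

One bidder can receive at most one of $m\ge3$ items. Either she is a bargain hunter who values every item at $2/m$, or she has a favorite item and at most one substitute. In the second case her vector of values lies in
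\[
Q=\{e_j+s\,e_k:\ j\ne k,\ 0\le s\le1\},
\]
where $e_j$ is the $j$th unit vector. This type space has two connected components.

\begin{proposition}
Every deterministic feasible mechanism collects at most $2/m$ from every type. Some randomized feasible mechanism collects $2/m$ from the bargain hunter and $1$ from every type in $Q$.
\end{proposition}

\begin{proof}
In a deterministic IC mechanism the payment depends only on the item received. Call the price of item $k$ $P_k$. The bargain hunter receives some item $j$, so $P_j\le2/m$. For $k\ne j$ and $s<1$, the type $e_k+se_j$ must receive $k$, so $1-P_k\ge s-P_j$. Letting $s\to1$ gives $P_k\le2/m$.

Now offer any chosen item at price $1$, or a uniformly random item at price $2/m$. Types in $Q$ value the lottery at no more than $2/m$, so buying a favorite item is optimal for them. The lottery is optimal for the bargain hunter, and each of its outcomes is efficient for her. Every type has utility zero.
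\end{proof}

The bound $2/m$ also applies to mixtures of deterministic feasible mechanisms. Thus drawing a rule at random and then applying Theorem~\ref{thm:old} does not close the gap.

\section{Characterization of the Optimal Efficient Mechanisms}\label{sec:char}

We first maximize revenue at one profile, then at all profiles together, and then in expectation.

\subsection{Pointwise Characterization via a Shortest-Path Game}\label{sec:game}

Fix an agent $i$ and a target profile $t$, and let $L=L_i(t)$. A traveler enters $L$ at a profile $y$ of his choice, pays $w(y)$, and must reach $t$. Whenever he is at a profile $y$, the designer announces a lottery $\sigma\in\Delta_y$. He then moves to some $x\in L$ and pays $r(x,\sigma)$. The designer wants the trip to be expensive.

Formally, set $f_0(t)=0$ and $f_0=+\infty$ elsewhere on $L$, and define
\[
f_{k+1}(y)=\max_{\sigma\in\Delta_y}\ \inf_{x\in L}\big[r(x,\sigma)+f_k(x)\big].
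\]
The maximum exists because the infimum is upper semicontinuous in $\sigma$. The function $f_1$ is finite and satisfies $0\le f_1\le f_0$. Since the recursion is monotone, $f_k$ decreases to a finite function $f=f^{i,t}\ge0$ with $f(t)=0$.

\begin{theorem}\label{thm:game}
For every $t\in\Theta$ and every $i$,
\[
H_i(t)=\inf_{y\in L_i(t)}\big[w(y)+f^{i,t}(y)\big].
\]
One feasible mechanism attains $H_1(t),\dots,H_n(t)$ together, so $R^*(t)=\sum_iH_i(t)-(n-1)w(t)$.

A feasible mechanism with revenue $R^*$ at every profile exists if and only if each $y\in\Theta$ has a lottery $\sigma\in\Delta_y$ with $H_i(x)-H_i(y)\le r(x,\sigma)$ for all $i$ and $x\in L_i(y)$. Its pivots are then necessarily $H_1,\dots,H_n$.
\end{theorem}

\begin{proof}
Let $c=\inf_L(w+f)$, which lies between $m_i(t)$ and $w(t)$.

Take any feasible $(\pi,h)$. We claim that $h_i(t)\le h_i(y)+f_k(y)$ for all $y\in L$ and all $k$. This is clear for $k=0$. If it holds for $k$, then for all $x,y\in L$,
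\[
h_i(t)\le h_i(x)+f_k(x)\le h_i(y)+r(x,\pi(y))+f_k(x).
\]
Taking the infimum over $x$ gives the claim for $k+1$. Letting $k\to\infty$ and using \eqref{IR} gives $h_i(t)\le c$.

For the converse, fix $y\in L$ and consider
\[
S_k=\{\sigma\in\Delta_y:\ r(x,\sigma)+f_k(x)\ge f(y)\text{ for all }x\in L\}.
\]
These sets are compact and decreasing. They are nonempty because $f_{k+1}(y)\ge f(y)$. Choose $\pi(y)$ in their intersection, so that
\[
f(y)\le r(x,\pi(y))+f(x)\qquad\text{for all }x,y\in L .
\]
Then $h_i=c-f$ satisfies \eqref{IC} on $L$. It satisfies \eqref{IR} by the definition of $c$, and $h_i(t)=c$.

Since $f(t)=0$, this construction places no restriction on $\pi(t)$. The lines $L_1(t),\dots,L_n(t)$ meet only at $t$, so we can carry it out for all agents at once. Complete the mechanism with arbitrary tie-breaking at the other profiles and WT pivots on all other lines.

Finally, every feasible mechanism has $h_i\le H_i$, so revenue $R^*$ everywhere forces $h=H$. These pivots satisfy \eqref{IR}, and the stated condition is \eqref{IC}.
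\end{proof}

\emph{Remark.} The proof works unchanged if the designer is confined to any nonempty closed subset of each $\Delta_y$. Taking the point masses gives the optimum over deterministic mechanisms. Taking the singleton $\{\pi(y)\}$ makes $f$ the shortest-path distance to $t$. For a fixed rule the supremum of feasible pivots is feasible, so this case is Theorem~\ref{thm:old}.

\subsection{A Prior-Free Mechanism with a Tight Guarantee}\label{sec:free}

Different targets may call for different lotteries at the same profile $y$. We measure this conflict in two ways.
\begin{itemize}
\item $D(y)$ is the dimension of the linear span of the functions $\alpha\mapsto r(x,\alpha)$ on $E(y)$, where $x$ ranges over $\bigcup_iL_i(y)$. It is at most $|E(y)|$. By \eqref{eq:regret}, it is also at most one plus the sum of the affine dimensions of the lines through $y$.
\item If $\Gamma$ is finite, $N(y)=\sum_i(K_i(y)-1)$, where $K_i(y)$ is the number of connected components of $L_i(y)$. Otherwise $N(y)=\infty$.
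\end{itemize}

\begin{theorem}\label{thm:free}
Let $1\le\kappa<\infty$ satisfy $\min\{D(y),N(y)\}\le\kappa$ for all $y\in\Theta$. Then some tie-breaking rule makes the pivots $h_i=m_i+(H_i-m_i)/\kappa$ feasible. The resulting revenue is
\[
R(v)=R^{\WT}(v)+\frac1\kappa\big(R^*(v)-R^{\WT}(v)\big)\qquad\text{for all }v\in\Theta .
\]
For every integer $\kappa\ge2$ there is an auction with $D,N\le\kappa$ in which no feasible mechanism guarantees a share larger than $1/\kappa$.
\end{theorem}

When $\kappa=1$, this mechanism is optimal at every profile among all efficient mechanisms. That case includes all type spaces without ties. For finite $\Gamma$, it also includes those in which one agent's lines have two components and all other lines are connected, as in Section~\ref{sec:gap}.

We use two lemmas. The first is a standard theorem of the alternative. The second is a conic form of the Minkowski--Radon bound on the asymmetry of a convex body \cite{Gru}.

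\begin{lemma}\label{lem:alt}
Let $\mathcal F$ be a family of continuous affine functions on $\Delta_y$. Suppose every finite convex combination of its members is nonnegative somewhere. Then all its members are nonnegative at a common point.
\end{lemma}

\begin{proof}
By compactness we may assume that $\mathcal F$ is finite. The image of $\Delta_y$ in $\mathbb R^{\mathcal F}$ is compact and convex. If it missed the nonnegative orthant, a strictly separating hyperplane would give a convex combination that is negative everywhere.
\end{proof}

\begin{lemma}\label{lem:center}
Let $\mathcal G$ be a family of nonnegative continuous functions on $E(y)$ whose span has dimension at most $\kappa$. Some $\sigma\in\Delta_y$ has $g(\sigma)\ge\frac1\kappa\max g$ for all $g\in\mathcal G$.
\end{lemma}

\begin{proof}
Discard the zero function and scale the others to have maximum $1$. By Lemma~\ref{lem:alt}, it suffices to show that every convex combination $\bar g$ of $g_1,\dots,g_q\in\mathcal G$ has maximum at least $1/\kappa$.

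The set $\{c\in\mathbb R^q_{\ge0}:\sum_kc_kg_k=\bar g\}$ is defined by at most $\kappa$ independent equations. It is bounded, since $c_k\le\max\bar g$, and it contains a point with $\sum_kc_k=1$. A vertex maximizing $\sum_kc_k$ therefore has at most $\kappa$ nonzero coordinates, whose sum is at least $1$. So some $c_k\ge1/\kappa$, and $\bar g\ge c_kg_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The proposed pivots are at most $H_i\le w$, and the revenue formula follows from Theorem~\ref{thm:game}. Since $m_i$ is constant on lines, it remains to find, for each $y$, a lottery $\sigma\in\Delta_y$ with
\begin{equation}\label{eq:goal}
H_i(x)-H_i(y)\le\kappa\,r(x,\sigma)\qquad\text{for all $i$ and }x\in L_i(y).
\end{equation}
Given $i$ and $x$, let $(\pi',h')$ be a feasible mechanism with $h'_i(x)=H_i(x)$. Then
\begin{equation}\label{eq:compare}
H_i(x)-H_i(y)\le h'_i(x)-h'_i(y)\le r(x,\pi'(y)).
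\end{equation}

If $D(y)\le\kappa$, apply Lemma~\ref{lem:center} to the regret functions. It gives one lottery $\sigma$ with $r(x,\sigma')\le\kappa\,r(x,\sigma)$ for all $\sigma'\in\Delta_y$ and all $x\in\bigcup_iL_i(y)$. With \eqref{eq:compare}, this proves \eqref{eq:goal}.

Suppose instead that $N(y)\le\kappa$. We use only that each $L_i(y)$ is a union of $K_i(y)$ connected sets. For each such set $C$ that does not contain $y$, let $\sigma_C\in\Delta_y$ maximize the upper semicontinuous function $\phi_C(\sigma)=\inf_{x'\in C}r(x',\sigma)$. Let $\sigma$ be the average of these at most $\kappa$ lotteries, or any element of $\Delta_y$ if there are none.

Let $x\in C\subseteq L_i(y)$. By Lemma~\ref{lem:const}, $h'_i$ is constant on $C$. If $y\in C$, the middle term of \eqref{eq:compare} is zero and \eqref{eq:goal} follows. Otherwise, \eqref{IC} applied to every $x'\in C$ gives
\[
h'_i(x)-h'_i(y)\le\phi_C(\pi'(y))\le\phi_C(\sigma_C)\le r(x,\sigma_C)\le\kappa\,r(x,\sigma),
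\]
where the last step uses $r\ge0$. This proves \eqref{eq:goal}.

For tightness, sell $n-1$ identical units to $n=\kappa$ unit-demand bidders with values in $\{1,2\}$. Each line has two points, so $D,N\le n$. Let $\mathbf 1$ be the profile in which all values are $1$, and let $t^i$ raise only Bidder $i$'s value. Then $w(\mathbf 1)=m_i(t^i)=n-1$ and $w(t^i)=n$. For $j\ne i$ we have $m_j(t^i)=w(t^i)$, so only Bidder $i$ can pay more than under WT at $t^i$.

For $\sigma\in\Delta_{\mathbf 1}$, the regret $r(t^i,\sigma)$ is the probability that Bidder $i$ loses. Hence $f^{i,t^i}(\mathbf 1)=1$, and Theorem~\ref{thm:game} gives $R^*(t^i)-R^{\WT}(t^i)=1$. On the other hand, \eqref{IC} and \eqref{IR} give $R(t^i)-R^{\WT}(t^i)\le r(t^i,\pi(\mathbf 1))$ for any feasible mechanism. Exactly one bidder loses at $\mathbf 1$, so these $n$ regrets sum to $1$. One of them is at most $1/n$.
\end{proof}

\subsection{Flow Characterization for an Arbitrary Prior}\label{sec:prior}

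In this subsection $\Theta$ is Borel, valuations are nonnegative, and $w\le B$ on $\Theta$ for some constant $B$. Let $\mu$ be a Borel probability measure on $\Theta$, and let $\mu_{-i}$ be the law of $v_{-i}$. A mechanism is \emph{Borel} if $\pi$ and $h$ are. Feasibility is still required at every profile, and not merely almost everywhere.

\paragraph{Flows}
A \emph{flow} consists of two finite nonnegative Borel measures for each agent. The measure $\nu_i$ lives on $\Theta$ and describes mass entering from a source. The measure $\lambda_i$ lives on the edges $\{(y,x)\in\Theta^2:x_{-i}=y_{-i}\}$. Let $\partial\lambda_i$ be its $x$-marginal minus its $y$-marginal. The \emph{cost} of the flow is
\[
\sum_i\int w\,d\nu_i+\Psi(\lambda),\qquad\text{where}\quad
\Psi(\lambda)=\sup_{\pi\text{ Borel}}\ \sum_i\int r(x,\pi(y))\,d\lambda_i(y,x).
\]
The supremum involves no incentive constraints: at each $y$, one picks an efficient outcome with the largest average regret along the outgoing edges. The flow \emph{covers} a tuple of finite signed measures $(\rho_1,\dots,\rho_n)$ if $\nu_i+\partial\lambda_i\ge\rho_i$ for all $i$. Let $\Phi(\rho_1,\dots,\rho_n)$ be the infimum of the costs of covering flows.

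\begin{theorem}\label{thm:prior}
Let $\Theta$ be Borel, with bounded nonnegative valuations. For every Borel prior $\mu$, some feasible Borel mechanism maximizes expected revenue among all feasible Borel mechanisms. Its expected revenue is
\[
\Phi(\mu,\dots,\mu)-(n-1)\int w\,d\mu .
\]
\end{theorem}

The proof uses three published facts about Polish spaces.
\begin{enumerate}
\item[(F1)] The projection of a Borel set $A\subseteq Y\times X$ onto $Y$ is universally measurable, and $A$ has a universally measurable selection over that projection \cite[Theorems 18.1 and 21.10]{Kec}.
\item[(F2)] If the sections of $A$ over points of $Y$ are compact, the selection can be taken Borel \cite[Theorem 18.18]{Kec}.
\item[(F3)] Let $\gamma_1,\dots,\gamma_q$ be Borel probability measures on $Y_1,\dots,Y_q$, with $q\ge2$. Suppose a Borel set $A\subseteq\prod_jY_j$ is null under every probability measure with these marginals. Then there are $\gamma_j$-null sets $N_j$ such that every $z\in A$ has $z_j\in N_j$ for some $j$ (Kellerer \cite{Kel}; see \cite[Proposition 2.1]{BGMS}).
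\end{enumerate}

\begin{proof}
\emph{Step 1: the upper bound.} Let $(\pi,h)$ be feasible and Borel. Replacing $h_i$ by $\max\{h_i,0\}$ preserves feasibility and does not lower revenue, so assume $0\le h_i\le B$. For a flow covering $(\mu,\dots,\mu)$,
\[
\int h_i\,d\mu\le\int h_i\,d\nu_i+\int\big(h_i(x)-h_i(y)\big)\,d\lambda_i
\le\int w\,d\nu_i+\int r(x,\pi(y))\,d\lambda_i .
\]
Summing over $i$ gives $\sum_i\int h_i\,d\mu\le\Phi(\mu,\dots,\mu)$. We now construct a mechanism that achieves equality.

\emph{Step 2: a supporting functional.} Let $M_i$ be the vector space of finite signed measures $\rho$ on $\Theta$ such that the $v_{-i}$-marginal of $|\rho|$ is absolutely continuous with respect to $\mu_{-i}$. On $\prod_iM_i$, the function $\Phi$ is nonnegative. It is finite, as one can take $\nu_i=\rho_i^+$ and $\lambda_i=0$. It is sublinear, because flows can be added and scaled and $\Psi$ is sublinear. By the Hahn--Banach theorem there are linear functionals $\Lambda_i$ on $M_i$ with
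\[
\sum_i\Lambda_i(\rho_i)\le\Phi(\rho_1,\dots,\rho_n),\qquad
\sum_i\Lambda_i(\mu)=\Phi(\mu,\dots,\mu).
\]
For $\rho\ge0$ in $M_i$, the zero flow covers $-\rho$ in coordinate $i$, and the flow $\nu_i=\rho$ covers $\rho$. Therefore
\begin{equation}\label{eq:a}
0\le\Lambda_i(\rho)\le\int w\,d\rho .
\end{equation}
In particular $\Lambda_i$ is continuous in total variation. If the $y$-marginal of each $\lambda_i$ lies in $M_i$, then $\partial\lambda_i\in M_i$, and the flow $(0,\lambda)$ gives
\begin{equation}\label{eq:b}
\sum_i\Lambda_i(\partial\lambda_i)\le\Psi(\lambda)\le\sum_i\int2\|x-y\|\,d\lambda_i .
\end{equation}

\emph{Step 3: the pivots.} Fix $i$. There are a Borel set $Z_i$ of full $\mu_{-i}$-measure and Borel maps $\xi_{ik}:Z_i\to\Theta$, for $k\in\mathbb N$, such that $\{\xi_{ik}(z)\}_k$ is a dense subset of the line $\{x\in\Theta:x_{-i}=z\}$. To obtain them, apply (F1) to $\{x\in\Theta:x_i\in O\}$ for each $O$ in a countable base of $C(\Gamma)$. Use a selection from $\Theta$ on lines that miss this set, and discard a null set of lines to make all the maps Borel.

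For $g\in L^1(\mu_{-i})$, push the measure $g\mu_{-i}$ forward by $\xi_{ik}$ and apply $\Lambda_i$. This is a bounded linear functional of $g$, so it equals $\int g\,a_k\,d\mu_{-i}$ for a bounded Borel function $a_k$. For $g\ge0$, apply \eqref{eq:a} to this push-forward, and apply \eqref{eq:b} to the push-forward of $g\mu_{-i}$ by $(\xi_{il},\xi_{ik})$. We find that, almost everywhere,
\[
0\le a_k\le w\circ\xi_{ik},\qquad a_k-a_l\le2\|\xi_{ik}-\xi_{il}\|\qquad\text{for all }k,l .
\]
Shrink $Z_i$ so that these inequalities hold throughout it. Define
\[
h_i(x)=\inf_k\big[a_k(x_{-i})+2\|x-\xi_{ik}(x_{-i})\|\big]\quad\text{if }x_{-i}\in Z_i,
\]
and $h_i(x)=0$ otherwise. Then $h_i$ is Borel, it is $2$-Lipschitz on each line, and $h_i\circ\xi_{ik}=a_k$. By density, $0\le h_i\le w$.

We claim that
\begin{equation}\label{eq:rep}
\Lambda_i(\rho)=\int h_i\,d\rho\qquad\text{for all }\rho\in M_i .
\end{equation}
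It suffices to treat $\rho\ge0$. Given $\delta>0$, let $T(x)=\xi_{ik}(x_{-i})$ for the least $k$ that puts this point within $\delta$ of $x$. This defines $T$ $\rho$-almost everywhere. The image $\rho'$ of $\rho$ under $T$ is a countable sum of push-forwards of the kind above, and the sum converges in total variation. So \eqref{eq:rep} holds for $\rho'$. Applying \eqref{eq:b} to the edges $(x,T(x))$ and to their reversals gives $|\Lambda_i(\rho)-\Lambda_i(\rho')|\le2\delta\rho(\Theta)$. The two integrals of $h_i$ differ by at most the same amount. Letting $\delta\to0$ proves \eqref{eq:rep}.

\emph{Step 4: removing conflicts.} We need one lottery at each profile that serves all agents. Let $c=(c_{ik})$ be a nonzero, finitely supported array of nonnegative rationals, and let $I(c)$ be the set of agents with a nonzero entry. Let $A_c$ consist of the profiles $y$ with $y_{-i}\in Z_i$ for all $i\in I(c)$ and
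\begin{equation}\label{eq:bad}
\sum_{i,k}c_{ik}\big[h_i(\xi_{ik}(y_{-i}))-h_i(y)\big]>
\max_{\sigma\in\Delta_y}\sum_{i,k}c_{ik}\,r(\xi_{ik}(y_{-i}),\sigma).
\end{equation}
The maximum is jointly upper semicontinuous in $y$ and the points $\xi_{ik}(y_{-i})$, so $A_c$ is Borel.

No nonzero measure $\rho\ge0$ concentrated on $A_c$ lies in $\bigcap_{i\in I(c)}M_i$. Otherwise, let $\lambda_i$ be the sum over $k$ of $c_{ik}$ times the image of $\rho$ under $y\mapsto(y,\xi_{ik}(y_{-i}))$. Integrating \eqref{eq:bad} and using \eqref{eq:rep} would give $\sum_i\Lambda_i(\partial\lambda_i)>\Psi(\lambda)$, contrary to \eqref{eq:b}.

It follows that there are Borel $\mu_{-i}$-null sets $N_{i,c}$ such that every $y\in A_c$ has $y_{-i}\in N_{i,c}$ for some $i\in I(c)$. We check this in two cases.
\begin{itemize}
\item Suppose $I(c)=\{i\}$. If the projection of $A_c$ were not $\mu_{-i}$-null, a selection from (F1) would carry the restriction of $\mu_{-i}$ to a measure of the excluded kind.
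\item Suppose $|I(c)|\ge2$. The map $y\mapsto(y_{-i})_{i\in I(c)}$ embeds $C(\Gamma)^n$ as a closed subspace, so the image of $A_c$ is Borel. If a measure with marginals $(\mu_{-i})_{i\in I(c)}$ gave this image positive mass, its restriction would pull back to a measure of the excluded kind. So (F3) applies.
\end{itemize}
Remove the countably many sets $N_{i,c}$ from $Z_i$, and reset $h_i$ to zero on the removed lines. This preserves \eqref{IR} and $\int h_i\,d\mu$.

\emph{Step 5: the rule.} Fix any $y\in\Theta$ and let $I=\{i:y_{-i}\in Z_i\}$, using the reduced sets $Z_i$. Inequality \eqref{eq:bad} fails for every rational $c$ with $I(c)\subseteq I$, and by continuity for every such real $c$. Lemma~\ref{lem:alt} therefore gives $\sigma\in\Delta_y$ with
\[
h_i(x)-h_i(y)\le r(x,\sigma)\qquad\text{for all $i\in I$ and all }x=\xi_{ik}(y_{-i}).
\]
By density this extends to all $x\in L_i(y)$. For $i\notin I$ it holds because $h_i$ vanishes on $L_i(y)$.

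The set of such pairs $(y,\sigma)$ is defined by countably many Borel conditions and has nonempty compact sections. By (F2) it has a Borel selection $\pi$. The mechanism $(\pi,h)$ is feasible on all of $\Theta$, and $\sum_i\int h_i\,d\mu=\sum_i\Lambda_i(\mu)=\Phi(\mu,\dots,\mu)$.
\end{proof}

If a flow attains $\Phi(\mu,\dots,\mu)$, Step 1 shows that every optimal rule attains the supremum in $\Psi(\lambda)$. By \eqref{eq:regret}, the rule then maximizes the virtual welfare $\sum_i\int(y_i-x_i)(\pi(y))\,d\lambda_i$ among efficient rules.

\subsection{Example}

Return to the auction with $n-1$ units from the proof of Theorem~\ref{thm:free}. Let $\mu$ give probability $q_i$ to $t^i$, with $\sum_iq_i=1$. WT earns $n-1$. The prior-free mechanism breaks the tie at $\mathbf 1$ uniformly and earns $n-1+1/n$.

For the optimum, let Agent $i$'s flow send mass $q_i$ from the source to $\mathbf 1$ and on to $t^i$, and mass $q_j$ directly to each $t^j$ with $j\ne i$. The source edges cost $n^2-1$ in total, and $\Psi(\lambda)=\max_iq_i$. Theorem~\ref{thm:prior} bounds expected revenue by $n-1+\max_iq_i$. To attain this, let a bidder $i$ with the largest $q_i$ lose at $\mathbf 1$, charge her $2$ at $t^i$, and use WT prices otherwise. The gain is decided entirely by the tie at $\mathbf 1$, a profile of probability zero.

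\section{Computation for Unions of Polyhedra}\label{sec:comp}

Let $\Gamma$ be finite, though possibly exponentially large. Suppose that Agent $i$'s value depends only on which bundle she receives from an explicit list $\mathcal B_i$, as with XOR bids. Each of her lines is then a subset of $\mathbb R^{\mathcal B_i}$. Given $v_{-i}$ and $b\in\mathcal B_i$, one call to a \emph{winner determination oracle} returns an outcome $\alpha_b$ that maximizes the other agents' welfare subject to giving her $b$. It also returns that welfare $o_b$, which we take to be rational. Bundles that no outcome gives her are dropped.

\begin{theorem}\label{thm:comp}
Suppose every line is a union of at most $K$ nonempty rational polyhedra. Given a rational profile $v$ and inequalities describing the lines through it, the values $H_1(v),\dots,H_n(v)$ can be computed in polynomial time with $\sum_i|\mathcal B_i|$ oracle calls. So can the lottery and payments at $v$ of a mechanism satisfying Theorem~\ref{thm:free} with $\kappa=\max\{1,n(K-1)\}$.
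\end{theorem}

\begin{proof}
Fix $i$ and write $L_i(v)=\bigcup_aQ_a$. An outcome that gives Agent $i$ the bundle $b$ and is efficient somewhere on this line has the same welfare as $\alpha_b$ along the whole line. We may therefore identify outcomes with bundles. Bundle $b$ has welfare $W_b(x)=x_i(b)+o_b$.

Call $b$ and $b'$ \emph{equivalent on $Q_a$} if $W_b=W_{b'}$ throughout $Q_a$. Call an equivalence class $S$ \emph{active} if $E(y)=S$ for some $y\in Q_a$. Both properties can be tested by linear programming, and $Q_a$ has at most $|\mathcal B_i|$ classes.

For every $y\in Q_a$, the set $E(y)$ contains an active class. Indeed, two inequivalent bundles tie only on a closed nowhere dense subset of the convex set $Q_a$. So there are points $y'\in Q_a$ arbitrarily close to $y$ at which $E(y')$ is a single class, and $E(y')\subseteq E(y)$ once $y'$ is close enough.

Introduce a number $\eta_a$ for each $a$, and a lottery $\sigma_{a,S}$ on $S$ for each active class $S$ of $Q_a$. Impose
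\begin{equation}\label{eq:lp}
\eta_a\le\min_{Q_a}w,\qquad
\eta_{a'}-\eta_a\le\min_{x\in Q_{a'}}r(x,\sigma_{a,S})\qquad\text{for all }a,a',S.
\end{equation}
By Lemma~\ref{lem:const}, every feasible mechanism yields a solution. Take $\eta_a$ to be the value of $h_i$ on $Q_a$, and take $\sigma_{a,S}=\pi(y)$ for some $y\in Q_a$ with $E(y)=S$.

Conversely, take a solution. If $y\in Q_a\cap Q_{a'}$, choose an active class $S\subseteq E(y)$ of $Q_a$. Then $r(y,\sigma_{a,S})=0$, so $\eta_{a'}\le\eta_a$, and equality follows by symmetry. Thus setting $h_i=\eta_a$ on $Q_a$ is consistent. For each $y$ on the line, pick $Q_a\ni y$ and an active $S\subseteq E(y)$, and put $\pi(y)=\sigma_{a,S}$. This satisfies \eqref{IC} and \eqref{IR} on the line. With WT pivots on all other lines, it extends to a feasible mechanism. Hence $H_i(v)$ is the maximum of $\eta_a$ subject to \eqref{eq:lp}, for any $Q_a$ containing $v$.

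It remains to write \eqref{eq:lp} compactly. For $Q=\{u:Au\le d\}$,
\[
\min_{x\in Q}r(x,\sigma)=\min\big\{\omega-\sigma\cdot(u+o):\ Au\le d,\ \omega\ge u_b+o_b\text{ for all }b\big\}.
\]
This program is feasible and bounded below by zero. By duality, its value is at least $\theta$ if and only if there are $\beta\in\Delta(\mathcal B_i)$ and $z\ge0$ with
\[
A^{\top}z=\sigma-\beta,\qquad(\beta-\sigma)\cdot o-d\cdot z\ge\theta .
\]
These conditions are jointly linear in $(\sigma,\theta,\beta,z)$. So \eqref{eq:lp} is a linear program of polynomial size.

For the mechanism, use the polyhedra as the connected sets in the proof of Theorem~\ref{thm:free}. Across all agents, at most $n(K-1)$ of them miss $v$. Each lottery $\sigma_Q$ is found by maximizing $\theta$ in the last display over lotteries $\sigma$ on the bundles that are efficient at $v$. The payments require only $H_i(v)$ and $m_i(v)=\min_a\min_{Q_a}w$.
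\end{proof}

\section{Conclusions and Future Research}

On disconnected type spaces, fixing a deterministic tie-breaking rule can cost an unbounded factor in revenue. Once the rule is optimized, shortest paths give way to a game, and a mechanism that is best at every profile need not exist. We determined the best revenue at each profile, the share of the gain over WT that can be secured everywhere, and, for bounded nonnegative valuations, the best expected revenue under any Borel prior.

Several questions remain. We have not shown when the infimum over flows in Theorem~\ref{thm:prior} is attained. Our algorithm needs explicit bundle lists, and it does not compute the optimal mechanism for a given prior. Finally, the gains from lotteries rely on risk neutrality, and it would be useful to know how much of them survives under other attitudes to risk.

\end{document}
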